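\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{Global path following of torque-steered road vehicles:\\ which closed paths admit a smooth static feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global path following of torque-steered road vehicles}
\institute{}
\maketitle

\begin{abstract}
The nonholonomic single track model of an automobile is considered with constant speed, limited steering angle and unrestricted steering torque. The smooth closed paths that can be made globally asymptotically stable by a smooth, time-invariant, static state feedback are determined. Such a feedback exists if and only if the curvature stays strictly within the steering limit, the vehicle state does not repeat during a lap, and the turning number is $\pm1$. This covers every smooth simple closed path strictly within the steering limit, as well as many self-intersecting ones. The steering dynamics are essential: for an open set of these paths, no locally Lipschitz static feedback achieves global stability in the kinematic model with assigned steering angle. The feedback is obtained by a high-gain construction.
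\keywords{Vehicle dynamics and control \and Nonholonomic system \and Path following \and Global stabilization}
\end{abstract}

\section{Introduction}

Steering a vehicle along a given path has been studied since the early days of vehicle dynamics. The response of automobiles to steering \cite{Segel} and the geometry of paths with limited curvature \cite{Dubins} were described in the 1950s. By the 1990s, nonlinear feedback laws written in path coordinates were available for wheeled robots \cite{Samson}. Automated driving adds the expectation that a controller should also recover from large errors.

Qin, Zhang, Tak\'acs, St\'ep\'an and Orosz \cite{Qin} used the Appellian approach to derive a hierarchy of nonholonomic vehicle models, in which either the steering angle is assigned or a steering torque is applied. They proposed a path-following controller meant for large as well as small errors. Their stability analysis is linear, and their controller uses the closest point of the path and the relative yaw angle, which can jump when the errors are large. This leaves a basic question open. For which paths can a single smooth function of the vehicle state, with no switching logic, planner or clock, bring the vehicle to the path from \emph{every} initial state?

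Topology restricts the answer, since the basin of a stable periodic orbit has the homotopy type of a circle \cite{Wilson}; see also \cite{Bhat,Kvalheim} for obstructions to stabilization. Less is known in the positive direction. El-Hawwary and Maggiore constructed smooth global controllers for the kinematic unicycle, first for circles \cite{EM08} and then for strictly convex closed curves \cite{EM11}. Guiding vector fields apply to more general curves, but they have exceptional sets of initial states \cite{Kapitanyuk}. For a car with a steering limit, Wang, Akhtar and Sanfelice \cite{Wang} combined a local controller, a motion planner and a hybrid switching rule to obtain global convergence. We are not aware of a published characterization of the paths that a vehicle with steering dynamics can follow globally under smooth static feedback.

The main contribution of this paper is such a characterization for closed paths and the torque-steered models of \cite{Qin}, with no bound on the torque. Two conditions are needed merely to make the path a trajectory of an autonomous closed loop. Beyond these, the only obstruction is the turning number. We assume no convexity, no clearance between different parts of the path, and no genericity. The steering limit may exceed the demand of the path by an arbitrarily small amount.

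The second contribution is the construction, which uses the steering rate in place of a controller memory. A passivity-based law like that of \cite{EM08} brings the vehicle to a tight circle. From there it is led, lap by lap, through a family of closed curves that ends at the desired path. This resembles the sequential composition of controllers \cite{Burridge} and the cancellation of closed orbits in the topology of flows \cite{Asimov}. Here, however, there is only one input and no switching. Smoothness forces some solutions to travel along the border between the two regimes, and they may jump from one part of this border to another where the family crosses itself. The key step is to exclude endless sequences of such jumps, which we do by an arithmetic choice of the progress made per lap.

As a consequence, steering dynamics, which are usually treated as a lag to be compensated, enlarge the class of paths that can be followed globally. Coron and Praly \cite{CoronPraly} showed that an added integrator can help to stabilize an equilibrium. The vehicle exhibits a global version of this phenomenon for periodic orbits.

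The models and the main theorem are given in Section~\ref{sec:models}. Path coordinates are introduced in Section~\ref{sec:coord}, the controller is designed in Section~\ref{sec:design}, and its global stability is proved in Section~\ref{sec:stab}. Readers interested only in the results may go directly from Section~\ref{sec:models} to Section~\ref{sec:disc}, where other models are discussed. Section~\ref{sec:concl} lists some open problems.

\section{Single Track Model and Main Result}\label{sec:models}

Let $\mathbf r=(x_{\rm R},y_{\rm R})$ be the center of the rear axle, $\psi$ the yaw angle, $\gamma$ the steering angle and $\sigma_2$ the steering rate. The model of \cite{Qin} with constant speed $V>0$ and steering torque $T_{\rm s}$ reads
\begin{equation}\label{eq:model}
\begin{gathered}
\dot x_{\rm R}=V\cos\psi,\qquad \dot y_{\rm R}=V\sin\psi,\qquad \dot\psi=\frac Vl\tan\gamma,\\
\dot\gamma=\sigma_2,\qquad \dot\sigma_2=\frac{T_{\rm s}}{J_{\rm F}}-\frac{V\sigma_2}{l\cos^2\gamma},
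\end{gathered}
\end{equation}
where $l$ is the wheelbase and $J_{\rm F}$ is the mass moment of inertia of the front wheel. We fix a steering limit $0<\gamma_{\max}<\pi/2$ and use the state space
\[
\mathbb R^2\times\mathbb S^1\times(-\gamma_{\max},\gamma_{\max})\times\mathbb R .
\]
In particular, the controller knows the yaw angle only modulo $2\pi$.

A \emph{closed path} $\Gamma$ is an oriented, regular, closed $C^\infty$ curve in the plane whose lap is not a repetition of a shorter lap. It may intersect itself. Its \emph{turning number} is the change of the tangent angle over one lap, divided by $2\pi$. To trace the path with the rear axle, the vehicle must use $\gamma=\arctan(l\kappa)$, where $\kappa$ is the signed curvature. This determines a periodic nominal motion $L$.

A feedback $T_{\rm s}(x_{\rm R},y_{\rm R},\psi,\gamma,\sigma_2)$ \emph{follows $\Gamma$ globally} if $L$ is a Lyapunov stable orbit of the closed loop, and every solution stays in the state space for all $t\ge0$ and converges to this orbit. Thus the steering limit is respected during the transients too.

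\begin{theorem}\label{thm:main}
For the model \eqref{eq:model} with unrestricted torque, a closed path is followed globally by some $C^\infty$ static state feedback if and only if the following conditions hold.
\begin{itemize}
\item[\rm(C1)] $|\kappa|<\tan(\gamma_{\max})/l$ along the path.
\item[\rm(C2)] No two distinct points of the lap have the same position, heading, curvature and arclength derivative of curvature.
\item[\rm(C3)] The turning number is $+1$ or $-1$.
\end{itemize}
The conditions remain necessary for locally Lipschitz feedback.
\end{theorem}

A simple closed curve satisfies (C2) trivially and (C3) by the theorem of turning tangents. This gives the following result.

\begin{corollary}
Every simple closed path satisfying {\rm(C1)} is followed globally by a $C^\infty$ static torque feedback.
\end{corollary}

\subsection{Normalized Equations}

Choose the units of length and time so that $l/\tan\gamma_{\max}=1$ and $V=1$. Put $u=\tan(\gamma)/l$, $w=\dot u$ and $v=\dot w$. Then $v$ is an affine function of $T_{\rm s}$ with positive coefficient, so \eqref{eq:model} is equivalent to
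\begin{equation}\label{eq:norm}
\dot{\mathbf r}=\mathbf e(\psi),\qquad \dot\psi=u,\qquad \dot u=w,\qquad \dot w=v .
\end{equation}
Here $\mathbf e=(\cos\psi,\sin\psi)$, and $\mathbf n=(-\sin\psi,\cos\psi)$ denotes the left normal. We write
\[
(\mathbf r,\psi,u)\in E_4=\mathbb R^2\times\mathbb S^1\times(-1,1),\qquad (\mathbf r,\psi,u,w)\in E=E_4\times\mathbb R .
\]

\subsection{Necessity}\label{sec:nec}

Condition (C1) says that $L$ lies in $E$. If (C2) failed, a state would repeat within the lap, and uniqueness of solutions would give a shorter period. For (C3) we use the classical argument; cf.~\cite{Wilson}. An asymptotically stable orbit attracts compact subsets of its basin uniformly. Hence the flow carries the loop $\psi\mapsto(\mathbf 0,\psi,0,0)$ into a tubular neighborhood of $L$, where it is homotopic to a multiple of $L$. The yaw angle winds once along this loop, so the turning number divides $1$.

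From now until the end of Section~\ref{sec:stab} we assume (C1)--(C3). After a reflection, the turning number is $+1$.

\section{Path Coordinates}\label{sec:coord}

Instead of using coordinates relative to one path, we use coordinates relative to a family of closed paths that joins $\Gamma$ to a circle.

\subsection{A Family of Paths}

Let $\Gamma_q(s)$ be a smooth family of regular closed curves, where $s\in\mathbb R/\mathbb Z$ is the lap coordinate and $q$ labels the curve. Let $S(s,q)\in E_4$ consist of the position, heading and curvature of $\Gamma_q$ at $s$. Let $w_S(s,q)$ be the arclength derivative of the curvature, and let $h=\partial_q\Gamma_q\cdot\mathbf n$ be the leftward speed of the family. Distinct points with the same image under $S$ are called \emph{partners}, and $\mathcal X$ denotes the set of points that have a partner.

\begin{lemma}\label{lem:family}
After a shift of the origin, there are a closed arc $I\subset\mathbb R/\mathbb Z$ and a family $\Gamma_q$, $-5\le q\le6$, with $\Gamma_0=\Gamma$ and $|\kappa|<1$, such that:
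\begin{itemize}
\item[\rm(a)] For $q\ge4$, $\Gamma_q$ is a counterclockwise circle about the origin with polar angle $2\pi s$. For $q\le4$, the curvature is at most that of $\Gamma_4$.
\item[\rm(b)] $h>0$ on $\mathcal P=\{q\le1\}\cup\{s\in I\}\cup\{q\ge4\}$.
\item[\rm(c)] $S$ is an immersion, $\mathcal X$ is finite, and the branches of $S$ through any two partners are transverse.
\item[\rm(d)] No point of $\mathcal X$ has $s\in I$. Moreover, $\mathcal X=\mathcal X_0\cup\mathcal X_1$, where $q=0$ on $\mathcal X_0$ and the points of $\mathcal X_1$ have distinct values $q\in(2,3)$. Partners belong to the same $\mathcal X_i$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app}. Partners have different values of $w_S$, since otherwise their branches would share a tangent vector. Therefore $(S,w_S)$ embeds the parameter annulus in $E$.

We fix smooth functions $0\le\chi\le1$ and $\varphi\ge0$ of $(s,q)$ with the following properties.
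\begin{itemize}
\item[$\bullet$] The support of $\chi$ lies in the relative interior of $\mathcal P$ and misses $\mathcal X$. On a fixed subarc of $I$, $\chi=1$ for all $q$.
\item[$\bullet$] The support of $\varphi$ lies in the interior of $\{\chi=1\}$, and $\int_0^1\varphi\,{\rm d}s=1$ for all $q$.
\item[$\bullet$] Both functions depend only on $s$ for $1\le q\le4$. Both equal $1$ for $q\le-1$ and for $q\ge9/2$.
\item[$\bullet$] Near $q=0$, $\varphi$ depends only on $s$ and has positive integral over every arc between consecutive points of $\mathcal X_0$.
\end{itemize}
To obtain them, take $\chi=1$ outside a small neighborhood of $\mathcal X_0$ for $q\le1/2$, and interpolate convexly in $q$ between suitable densities $\varphi$. We also fix a cutoff $0\le\bar\varphi\le1$ that equals $1$ on the support of $\varphi$ and is supported in the interior of $\{\chi=1\}$.

\subsection{Choice of Parameters}

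The controller has three parameters, chosen in this order: a large gain $N$, a small step $\delta$, and a large gain $\Lambda$. Constants $C,C_i,c_0>0$ and estimates $O(\cdot)$ are independent of all three. Constants $C_N$ and estimates $O_N(\cdot)$ may depend on $N$ only. In particular, a term $O_N(\delta)$ can be absorbed in $O(1/N)$.

We require that
\begin{equation}\label{eq:arith}
\operatorname{dist}\big(q(P)-q(P'),\,\delta\mathbb Z\big)\ge\varepsilon_0\delta
\qquad\text{for all distinct }P,P'\in\mathcal X_1 ,
\end{equation}
where $\varepsilon_0>0$ depends only on the size of $\mathcal X_1$. For one pair, the values of $1/\delta$ that violate \eqref{eq:arith} form a periodic set of density $2\varepsilon_0$. Hence, if $\varepsilon_0$ is small, \eqref{eq:arith} holds for arbitrarily small values of $\delta$.

\subsection{Transformed Dynamics}

A prime will denote the derivative with respect to $s$ along a motion. Near $\mathcal P$, the parameters $(s,q)$ are local coordinates in the plane. A motion close to one of the curves is then a graph $q(s)$, and $(s,q,q',q'')$ are local coordinates in $E_4$. Since $h>0$, the derivative $q'''$ is an increasing affine function of $w$.

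By the tubular neighborhood theorem, these coordinates extend to a local diffeomorphism from a neighborhood of the zero section of the normal bundle of $S$ into $E_4$. We write the points of this bundle as $(s,q,\eta)$, with $\eta=(q',q'')$ over $\mathcal P$. We give it a Euclidean metric and a metric connection that are standard over $\mathcal P$, and we differentiate bundle-valued quantities covariantly. By a partition of unity, $q'''$ extends to an increasing affine function $\nu$ of $w$ that vanishes when $\eta=0$ and $w=w_S$.

Now put $\alpha=N\chi$, and over $\mathcal P$ redefine
\[
\eta_1=q',\qquad \eta_2=q''+\alpha q',\qquad \nu=\eta_2'+\alpha\eta_2 .
\]
This changes nothing outside the support of $\chi$, and $\nu$ keeps the properties just stated. Over $\mathcal P$ we have exactly
\begin{equation}\label{eq:exact}
q'=\eta_1,\qquad \eta_1'=-\alpha\eta_1+\eta_2,\qquad \eta_2'=-\alpha\eta_2+\nu .
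\end{equation}
For small $\eta$ and $\nu$, the rate $\dot s$ is positive. Since every $\Gamma_q$ is a motion with $\eta=0$ and $\nu=0$, on the whole annulus we obtain
\begin{equation}\label{eq:nf}
\begin{split}
q'&=\ell\eta+b\nu+O(|\eta|^2+\nu^2),\\
\eta'&=(A-\alpha)\eta+B\nu+O(|\eta|^2+\nu^2).
\end{split}
\end{equation}
The coefficients $\ell,b,A,B$ are smooth in $(s,q)$ and independent of $N$. Consequently, for some $C_1\ge\sup\|A\|$,
\begin{equation}\label{eq:eta}
|\eta|'\le(C_1-\alpha)|\eta|+C_1|\nu| .
\end{equation}
Because $\alpha=N$ on a fixed arc in every lap, for large $N$ we have
\begin{equation}\label{eq:decay}
\exp\int_{s_1}^{s_2}(C_1-\alpha)\,{\rm d}s\le C{\rm e}^{-(s_2-s_1)},\qquad s_1\le s_2,
\end{equation}
along any curve $q(s)$.

Next we remove the term $\ell\eta$ from \eqref{eq:nf}. By \eqref{eq:decay}, the adjoint equation
\[
\partial_sp+p(A-\alpha)+\ell=0
\]
has a unique periodic solution $p(s,q)$. It is smooth and satisfies $|p|\le C$. Where $\chi=1$, this equation has the constant solution $(1/N,1/N^2)$. Each point of the support of $\varphi$ is followed by an interval of fixed length on which $\chi=1$. Solving backward over this interval shows that $p=(1/N,1/N^2)+O({\rm e}^{-c_0N})$ on the support of $\varphi$.

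The corrected label $\tau=q+p\eta$ therefore satisfies
\begin{equation}\label{eq:tau}
\tau'=\beta\nu+O_N(|\eta|^2+\nu^2),\qquad \beta=b+pB .
\end{equation}
Here $|\beta|\le C$ everywhere, and $\beta=N^{-2}+O({\rm e}^{-c_0N})$ on the support of $\varphi$. For $q\ge9/2$ we have exactly
\begin{equation}\label{eq:taucirc}
\tau=q+2q'/N+q''/N^2,\qquad \tau'=\nu/N^2 .
\end{equation}

\section{Controller Design}\label{sec:design}

The controller blends two laws. The \emph{homing law} drives the vehicle to the circle $\Gamma_5$. The \emph{transfer law} acts in a thin tube around the embedded annulus $(S,w_S)$. It gives a rescaled steering rate $z$ an attracting level $z=-1$ and a repelling level $z=1$. On the attracting level the label $\tau$ drifts to $0$, that is, to the desired path. On the repelling level it drifts toward the circle. Close to the circle the repelling level is removed, so the solutions that arrive there fall to the attracting level.

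\subsection{Homing Law}

Let $u_0\in(0,1)$ be the curvature of $\Gamma_5$. For a constant $k>0$ and a smooth function $\lambda>0$ on $[-1,1]$, put
\begin{equation}\label{eq:wH}
w_{\rm H}=\frac{k}{u_0}(1-u^2)\,\mathbf r\cdot\mathbf e-\lambda(u)(u-u_0),\qquad \zeta=w-w_{\rm H}.
\end{equation}
The homing law $v_{\rm H}$ is the input that gives
\begin{equation}\label{eq:zeta}
\dot\zeta=-\frac{\Lambda\zeta}{1-u^2}.
\end{equation}
With $\mathbf d=\mathbf r+\mathbf n/u_0$, the function
\[
W=\frac k2|\mathbf d|^2+\int_{u_0}^u\frac{x-u_0}{1-x^2}\,{\rm d}x+\frac12\zeta^2
\]
is proper on $E$. Since $\dot{\mathbf d}=(1-u/u_0)\mathbf e$, the homing law yields
\[
(1-u^2)\dot W=-\lambda(u-u_0)^2+(u-u_0)\zeta-\Lambda\zeta^2 .
\]
For large $\Lambda$, this is negative definite in $(u-u_0,\zeta)$. Along a solution with $\dot W\equiv0$, the vector $\mathbf d$ is constant and orthogonal to the rotating vector $\mathbf e$, so $\mathbf d=0$. By LaSalle's principle, the motion along $\Gamma_5$ is globally asymptotically stable under the homing law.

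The gains are chosen to match \eqref{eq:taucirc}. Let $y$ be the inward displacement from $\Gamma_5$. To first order, $u-u_0=\ddot y+u_0^2y$ and $\mathbf r\cdot\mathbf e=-\dot y/u_0$. With $D={\rm d}/{\rm d}s$, the linearization of $w=w_{\rm H}$ thus has the characteristic polynomial
\[
D^3+\hat\lambda D^2+(4\pi^2+\hat k)D+4\pi^2\hat\lambda ,
\]
where $\hat\lambda$ and $\hat k$ are fixed positive multiples of $\lambda(u_0)$ and $k$. This polynomial equals $(D+g)(D+N)^2$ for the positive values
\[
g=\frac{8\pi^2N}{N^2-4\pi^2},\qquad \hat\lambda=2N+g,\qquad \hat k=N^2+2Ng-4\pi^2 .
\]
By \eqref{eq:taucirc}, the value of $\nu$ that corresponds to $w=w_{\rm H}$ near $\Gamma_5$ is then
\begin{equation}\label{eq:nuH}
\nu_{\rm H}=gN^2(5-\tau)+O_N\big(|\eta|^2+(5-\tau)^2\big).
\end{equation}

So far only $k$ and $\lambda(u_0)$ have been fixed. For $u$ at most the curvature of $\Gamma_4$, which is less than $u_0$, we take $\lambda(u)$ so large that $w_{\rm H}\circ S>w_S$ for $q\le4$. On the circles, $\mathbf r\cdot\mathbf e=w_S=0$. Hence
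\begin{equation}\label{eq:above}
w_{\rm H}\circ S>w_S\qquad\text{for all }q<5 .
\end{equation}

\subsection{The Tube and the Rescaled Steering Rate}

Define
\[
a=N^2\varphi+\frac1N,\qquad f=\partial_s^2\varphi+2N\partial_s\varphi-\frac1N,\qquad
\xi=\frac{gN^2(5-\tau)}{\delta\,(N^2+1/N)} .
\]
The coordinate $\xi$ magnifies a neighborhood of $\tau=5$. Choose a smooth offset $c(\tau)$ such that
\begin{equation}\label{eq:c}
\begin{aligned}
&c=\tau-1 &&\text{for }\tau\le3/4,\\
&-1/4\le c\le0 &&\text{for }3/4\le\tau\le1,\\
&c=0 &&\text{for }\tau\ge1\text{ with }\xi\ge4,\\
&\max\{0,3-\xi\}\le c\le1/4\quad &&\text{for }11/4\le\xi\le4,\\
&c=3-\xi &&\text{for }\xi\le11/4 .
\end{aligned}
\end{equation}
Let $0\le\vartheta(q)\le1$ be a cutoff that equals $1$ on $[2,3]$ and is supported in $(3/2,7/2)$. The rescaled steering rate $z$ is defined by
\begin{equation}\label{eq:z}
\nu=\delta\big[(z-c(\tau))\,a+\vartheta f\big].
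\end{equation}
Since $a>0$, it is an increasing affine function of $w$. Thus $z'$ can be assigned freely through $v$.

Put $m=C_2(N^2\bar\varphi+1/N)$, with $C_2$ so large that $8a+|f|\le m$. Let $R(s,q)>0$ be the periodic solution of
\[
\partial_sR=(C_1-\alpha)R+4C_1m .
\]
Between the support of $\bar\varphi$ and any later point outside the support of $\chi$, there is an interval of fixed length on which $\alpha=N$. Variation of constants and \eqref{eq:decay} give
\begin{equation}\label{eq:thin}
R\le C\big(N^2{\rm e}^{-c_0N}+1/N\big)=O(1/N)\qquad\text{outside the support of }\chi .
\end{equation}

Let $\rho=|\eta|/(\delta R)$. If $|z-c|\le8$, then $|\nu|\le\delta m$, and \eqref{eq:eta} gives
\begin{equation}\label{eq:rho}
\rho'\le\frac{C_1m}{R}(1-4\rho)+O_N(\delta)\le-\frac1{C_N}\qquad\text{for }\tfrac12\le\rho\le1 .
\end{equation}
Choose $\rho_0\in(1/2,1)$, depending on $N$, so close to $1$ that \eqref{eq:rho} takes $\rho$ from $1$ to $\rho_0$ before $s$ advances by $1/N$. The \emph{tube} and its \emph{core} are
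\[
\mathcal T=\{\rho\le1,\ \tau\ge-4,\ \xi\ge-3\},\qquad
\mathcal T_0=\{\rho\le\rho_0,\ \tau\ge-3,\ \xi\ge-2\}.
\]
By \eqref{eq:thin}, the radius of the tube near $\mathcal X$ is $O(\delta/N)$, which is much smaller than the step $\delta$.

Over the tube we define the compact sets
\[
\begin{gathered}
G_0=\mathcal T\cap\{|z|\le2\},\qquad G_1=\mathcal T\cap\{\xi\le\tfrac52,\ 2\le z\le4\},\qquad G=G_0\cup G_1,\\
Q=\mathcal T\cap\{\xi\le\tfrac{11}4,\ -2\le z\le4\}.
\end{gathered}
\]
On $G_0\cup Q$ we have $|z-c|\le8$. This set lies within distance $O_N(\delta)$ of the embedded annulus $(S,w_S)$. For small $\delta$ it is therefore embedded in $E$, although the tube crosses itself in $E_4$.

Let $z_{\rm H}$ be the value of $z$ that corresponds to $w=w_{\rm H}$. We claim that
\begin{equation}\label{eq:zH}
z_{\rm H}\ge\tfrac52\ \text{ on }\mathcal T,\qquad z_{\rm H}\le\tfrac72\ \text{ on }\mathcal T\cap\{\xi\le\tfrac{11}4\}.
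\end{equation}
For $\xi\le4$, formula \eqref{eq:nuH} gives $z_{\rm H}=c+\xi+O_N(\delta)$, and \eqref{eq:c} applies. If $\xi\ge4$ and $5-\tau$ is below a small constant depending on $N$, it gives $z_{\rm H}\ge\frac34\xi-O_N(\delta)$. On the rest of the tube, \eqref{eq:above} shows that $z_{\rm H}\to\infty$ uniformly as $\delta\to0$. This proves \eqref{eq:zH}.

\subsection{Transfer Law and Blending}

Choose a smooth function $1\le z_*(\xi)\le5$ with $z_*=1$ for $\xi\ge5/2$ and $z_*=5$ for $\xi\le9/4$. The transfer law $v_{\rm T}$ is the input that gives
\begin{equation}\label{eq:transfer}
z'=N(z+1)\big(z-z_*(\xi)\big).
\end{equation}
Let $0\le\omega\le1$ be a smooth function on $E$ that is supported in $G$ and equals $1$ on
\[
\mathcal T_0\cap\Big(\{|z|\le\tfrac32\}\cup\{\xi\le\tfrac94,\ 0\le z\le\tfrac{15}4\}\Big).
\]
The proposed controller is the smooth static feedback
\begin{equation}\label{eq:controller}
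v=\omega\,v_{\rm T}+(1-\omega)\,v_{\rm H}.
\end{equation}

Under the homing law, $\dot z$ equals $\Lambda(z_{\rm H}-z)/(1-u^2)$ plus terms independent of $\Lambda$. By \eqref{eq:zH}, we may take $\Lambda$ so large that this law gives $z'\ge2N$ for $|z|\le2$, and $z'\le-1$ on $Q\cap\{z\ge15/4\}$. The first inequality holds over a neighborhood $\mathcal T^+\subset\{\rho\le2\}$ of $\mathcal T$ that is independent of $\Lambda$.

Under \eqref{eq:controller}, the rate $z'$ is a convex combination of the homing rate and \eqref{eq:transfer}. Hence the closed loop has the following properties.
\begin{itemize}
\item[(Z1)] On $\mathcal T$, $z'>0$ at $z=-2$, and also at $z=2$ if $\xi>5/2$. On $Q$, $z'<0$ at $z=4$.
\item[(Z2)] On $\mathcal T_0\cap\{-2\le z<1\}$, $z'$ has the sign of $-(z+1)$.
\item[(Z3)] On $\mathcal T\cap\{\xi\ge5/2,\ 1\le z\le2\}$, $z'\ge2N(z-1)$.
\item[(Z4)] On $\mathcal T_0\cap\{\xi\le9/4,\ 1\le z\le4\}$, $z'\le-1$.
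\end{itemize}
The nominal motion is $L=\{\tau=0,\ \eta=0,\ z=-1\}$, and it is a solution by (Z2).

\section{Stability Analysis}\label{sec:stab}

We call a solution \emph{captured} if it meets $\mathcal T_0\cap\{-2\le z<1\}$. We show that $L$ is stable and attracts the captured solutions, and then that every solution is captured. All solutions exist for $t\ge0$, because $W$ is proper and does not increase outside the compact set $G$.

\subsection{Motion Inside the Tube}

The estimates on $\beta$ give $\beta a=\varphi+O(1/N)$ and $\beta f=O(1/N)$. Substituting \eqref{eq:z} into \eqref{eq:tau} yields
\begin{equation}\label{eq:drift}
\tau'=\delta\big[(z-c)\varphi+O(1/N)\big]\qquad\text{on }G_0\cup Q .
\end{equation}
Since $q'=O_N(\delta)$, the integral of $\varphi$ over one lap of a solution is $1+O_N(\delta)$. For $q\ge9/2$, formula \eqref{eq:taucirc} gives exactly
\begin{equation}\label{eq:xi}
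\xi'=-g\,(z-c).
\end{equation}

For $\tau\le-3$ we have $\varphi=1$ and $z-c\ge2$, so $\tau$ increases. For $\xi\le-2$ we have $z-c\le-1$, so $\xi$ increases. Together with \eqref{eq:rho}, this proves the following property.
\begin{itemize}
\item[(T)] While a solution is in $G_0\cup Q$, it cannot leave $\mathcal T$ or $\mathcal T_0$. It satisfies $\rho\le\rho_0$ once $s$ has advanced by $1/N$, and it reaches $\mathcal T_0$ in finite time.
\end{itemize}

\begin{lemma}\label{lem:captured}
The orbit $L$ is asymptotically stable, and every captured solution converges to it.
\end{lemma}

\begin{proof}
By (T) and (Z2), the set $K=\mathcal T_0\cap\{-2\le z\le0\}$ is a compact, forward invariant neighborhood of $L$, and every captured solution enters it. It suffices to show that $L$ is the maximal invariant subset of $K$.

Consider a solution that lies in $K$ for all $t\in\mathbb R$. By (Z2), $z\equiv-1$. If $\tau\ge1/2$, then $z-c\le-1/2$, so by \eqref{eq:drift} the label $\tau$ decreases by at least $\delta/4$ per lap. Since $\tau$ is bounded in backward time, $\tau\le3/4$ for all time. Thus $\vartheta=0$ and $\nu=-\delta a\tau$. Now \eqref{eq:eta} and \eqref{eq:decay} give $\sup|\eta|\le C_N\delta\sup|\tau|$, and \eqref{eq:tau} becomes
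\[
\tau'=-\delta\big(\varphi+O(1/N)\big)\tau+O_N\big(\delta^2\sup|\tau|\big).
\]
The linear part contracts at a mean rate of at least $\delta/2$. Variation of constants gives $\sup|\tau|\le C_N\delta\sup|\tau|$. For small $\delta$, this forces $\tau\equiv0$ and $\eta\equiv0$. \qed
\end{proof}

\begin{lemma}\label{lem:root}
A solution that is never captured does not meet $G_1$. Whenever it meets $G_0$, it leaves $G_0$ in finite time through the face $z=2$.
\end{lemma}

\begin{proof}
Suppose the solution meets $G_1\subset Q$. By (T) and (Z1), it can leave $Q$ only through $\xi=11/4$. By \eqref{eq:xi}, $\xi$ stays below $5/2+8g/N<11/4$ until $\rho\le\rho_0$. Hence the solution reaches $\mathcal T_0\cap Q$. There $z\ge1$, because it is not captured. For $\xi\ge9/4$ we have $c\le3/4$, so $\xi'\le-g/4$. The solution therefore remains in $Q$ and eventually stays in $\{\xi\le9/4\}$. Then (Z4) forces $z<1$, a contradiction.

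By (T) and (Z1), the solution can leave $G_0$ only through $z=2$. If it never left, it would eventually stay in $\mathcal T_0\cap\{z\ge1\}$. By \eqref{eq:drift}, $\tau$ would increase by at least $\delta/8$ per lap until $\xi\le9/4$, and we would reach the same contradiction. \qed
\end{proof}

\subsection{Motion Outside the Tube}

We say that a point of $G_0$ is \emph{at} $P\in\mathcal X$ if its coordinates $(s,q)$ are within $C_3\delta/N$ of $P$. The constant $C_3$ is provided by the next lemma.

\begin{lemma}\label{lem:jump}
After each exit from $G_0$, a solution that is never captured enters $G_0$ again. The exit takes place at some $P\in\mathcal X$, and the next entry takes place at a partner $P^*$ of $P$ with $w_S(P^*)>w_S(P)$.
\end{lemma}

\begin{proof}
The motion along $\Gamma_5$ has $\xi=0$, $\eta=0$ and $z=3$, so it lies in the interior of $G$. Outside $G$ the homing law acts alone, so the solution must return to $G$. By Lemma~\ref{lem:root}, it returns to $G_0$.

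By \eqref{eq:zH}, on $G_0$ the quantity $|\zeta|$ lies between two positive constants independent of $\Lambda$. Outside $G$ it decays at a rate of at least $\Lambda$. Hence the time between exit and entry tends to zero uniformly as $\Lambda\to\infty$. Since $\zeta$ stays bounded, the displacement in $E_4$ tends to zero too.

For large $\Lambda$, the whole excursion can therefore be described in the local coordinates of $\mathcal T^+$ around the exit point. In these coordinates $z>2$ after the exit, because the homing law gives $z'>0$ at $z=2$. The entry point is thus given by a \emph{different} point of $\mathcal T^+$ with the same image in $E_4$.

The map from $\mathcal T^+$ to $E_4$ is locally injective, uniformly in $\delta$, and the radius of the tube tends to zero with $\delta$. So, for small $\delta$, two such points lie near partners $P$ and $P^*$. There the coordinates do not depend on $N$, and $|\eta|=O(\delta/N)$ by \eqref{eq:thin}. Since the branches are transverse, the two points are within $O(\delta/N)$ of $P$ and $P^*$, respectively. For large $\Lambda$, the exit point is also within $O(\delta/N)$ of $P$.

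Finally, at the entry we have $w=w_S(P^*)+O_N(\delta)$, while $z>2$ in the first coordinate system gives $w\ge w_S(P)-O_N(\delta)$. As $w_S(P^*)\ne w_S(P)$, the inequality follows. \qed
\end{proof}

\subsection{Excluding Repeated Jumps}

After a jump described by Lemma~\ref{lem:jump}, the vehicle may stay near $z=1$ for a number of laps of order $1/\delta$, and so it could reach another crossing. The following lemma restricts this possibility.

\begin{lemma}\label{lem:phase}
Suppose that a solution which is never captured enters $G_0$ at $P\in\mathcal X$, and that its next exit is at $P'\in\mathcal X$. Then either $P'=P$, or $P\in\mathcal X_0$ and $P'\in\mathcal X_1$.
\end{lemma}

\begin{proof}
By (T), once $s$ has advanced by $1/N$, the solution is in $\mathcal T_0$ and hence $z\ge1$. For $\tau\le9/2$ we have $c\le0$. Over any part of the passage that lies in this range, \eqref{eq:drift} gives
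\begin{equation}\label{eq:mono}
\Delta\tau\ge\delta\Big(\int\varphi\,{\rm d}s-\frac CN(1+\Delta s)\Big).
\end{equation}
Since $\varphi$ contributes $1+O_N(\delta)$ per lap, $\tau$ cannot fall by more than $O(\delta/N)$ in this range. This excludes the case $P\in\mathcal X_1$, $P'\in\mathcal X_0$.

Suppose that $P$ and $P'$ are distinct points of $\mathcal X_0$. Then $|\tau|=O(\delta/N)$ at both ends. However, up to end pieces on which $\varphi=0$, the passage covers an arc between consecutive points of $\mathcal X_0$. So \eqref{eq:mono} gives $\Delta\tau\ge c_0\delta$, a contradiction for large $N$.

It remains to consider $P,P'\in\mathcal X_1$. By \eqref{eq:mono}, the whole passage lies in $2<q<3$. There $c=0$ and $\vartheta=1$, so
\[
\nu=\delta(D+N)^2\varphi+\tilde\nu,\qquad \tilde\nu=\delta(z-1)a .
\]
Lift $s$ to $\mathbb R$, and let $\Phi(s)$ be a primitive of $\varphi$ that takes integer values for $s\notin I$. By \eqref{eq:exact}, the curves $q=\delta\Phi(s)+{\rm const}$ are exact motions with $\tilde\nu=0$. They advance by exactly $\delta$ per lap. We measure the deviation from them by
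\[
\tilde q=q-\delta\Phi,\qquad \tilde\eta=\eta-\delta\,(\varphi,\ \varphi'+N\varphi),\qquad \tilde\tau=\tilde q+p\tilde\eta .
\]
On the support of $\varphi$, the triple $(\tilde q,\tilde\eta,\tilde\nu)$ satisfies the linear equations \eqref{eq:exact}. Elsewhere $\tilde q'=q'$, $\tilde\eta=\eta$ and $\tilde\nu=\nu$. Thus the triple satisfies \eqref{eq:nf} and \eqref{eq:eta}, with coefficients evaluated at $(s,q)$. Since $q'$, $\tilde\eta$ and $\tilde\nu$ are $O_N(\delta)$, we obtain
\begin{equation}\label{eq:phase}
\tilde\tau'=\delta\,\beta a\,(z-1)+O_N(\delta)\big(|\tilde\eta|+|\tilde\nu|\big).
\end{equation}

On the initial interval of length $1/N$ we have $|z-1|\le3$, and afterwards (Z3) applies. However long the passage is, it follows that
\[
\int|z-1|\,{\rm d}s\le\frac3N+\frac1{2N}.
\]
Hence $\int|\tilde\nu|\,{\rm d}s=O_N(\delta)$. By \eqref{eq:eta} and \eqref{eq:decay}, also $\int|\tilde\eta|\,{\rm d}s=O_N(\delta)$. Integrating \eqref{eq:phase} and using $|\beta a|\le C$ gives
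\[
|\Delta\tilde\tau|\le C\delta/N+O_N(\delta^2).
\]
At both ends, $\Phi$ is an integer and $|p\tilde\eta|=O(\delta/N)$. We conclude that
\[
\operatorname{dist}\big(q(P')-q(P),\,\delta\mathbb Z\big)\le C\delta/N ,
\]
with $C$ independent of $N$. For $N>C/\varepsilon_0$, condition \eqref{eq:arith} forces $P'=P$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Necessity was shown in Section~\ref{sec:nec}. For sufficiency, fix $N$, then $\delta$ subject to \eqref{eq:arith}, and then $\Lambda$, so that all the estimates above hold.

Suppose that some solution is never captured. It meets $G$, since otherwise the homing law would bring it into the interior of $G$. By Lemmas~\ref{lem:root} and \ref{lem:jump}, it then makes infinitely many jumps between partners. Jumps preserve the classes $\mathcal X_0$ and $\mathcal X_1$. By Lemma~\ref{lem:phase}, each jump after the first starts at the point of $\mathcal X$ where the preceding one ended, with at most one exception. But each jump strictly increases $w_S$, and $\mathcal X$ is finite. This is a contradiction.

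Thus every solution is captured. By Lemma~\ref{lem:captured}, the feedback \eqref{eq:controller} follows $\Gamma$ globally. \qed

\section{Discussion}\label{sec:disc}

\subsection{Comparison with Assigned Steering Angle}

The kinematic model consists of the first three equations of \eqref{eq:model}, with $\gamma$ as the input. The following consequence of known topological facts shows that Theorem~\ref{thm:main} cannot be obtained by backstepping from a global static controller for that model.

\begin{proposition}\label{prop:kin}
There is a nonempty $C^\infty$-open set of closed paths that satisfy {\rm(C1)--(C3)} but are not followed globally by any locally Lipschitz feedback $\gamma(x_{\rm R},y_{\rm R},\psi)$ in the kinematic model.
\end{proposition}

\begin{proof}
Let $M=\mathbb R^2\times\mathbb S^1$, and let $L_3\subset M$ be a globally asymptotically stable periodic orbit. The flow carries any two based loops in $M\setminus L_3$ into a punctured tubular neighborhood of $L_3$, without meeting $L_3$. This neighborhood has fundamental group $\mathbb Z^2$. Hence $\pi_1(M\setminus L_3)$ is abelian.

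Now tie a trefoil into the core circle of the solid torus $M$. The fundamental group of the complement maps onto the trefoil group, so it is not abelian. Chmutov, Goryunov and Murakami \cite{CGM} proved that every knot type in $M$ is represented by the position and direction lift of an immersed plane curve. For our knot, this curve has turning number $\pm1$. It satisfies (C2) because its lift is embedded, and it satisfies (C1) after a dilation. These properties and the knot type persist under small perturbations. \qed
\end{proof}

\subsection{Including Longitudinal Dynamics}

In the force-driven model with steering torque of \cite{Qin}, the speed $\sigma_1$ is an additional state. The mass matrix of that model is invertible, so the rear driving force and the steering torque can assign $\dot\sigma_1$ and $\dot\sigma_2$ freely.

\begin{corollary}
Consider the force-driven model with $\sigma_1>0$, $|\gamma|<\gamma_{\max}$, and unrestricted force and torque. The motion along a closed path at a constant speed $V>0$ can be made globally asymptotically stable by a smooth static feedback if and only if {\rm(C1)--(C3)} hold.
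\end{corollary}

\begin{proof}
Necessity is proved as in Section~\ref{sec:nec}. For sufficiency, use the traveled distance as the independent variable, and let $w$ be the derivative of $u$ with respect to it. The model becomes the product of \eqref{eq:norm} and an integrator for $\sigma_1$. Apply \eqref{eq:controller} to the first factor, and set the derivative of $\sigma_1$ to $V-\sigma_1$. The speed stays between $\sigma_1(0)$ and $V$, so returning to the time variable preserves global asymptotic stability. \qed
\end{proof}

It is shown in \cite{Qin} that the models with rigid wheels reduce to those with skates once the decoupled rotation angles of the wheels are omitted. In this sense, the same criterion holds for all four torque-steered models of that paper.

\subsection{Torque and Gains}

A global theorem on our state space cannot include a bound on the torque. With bounded torque, a solution that starts with $\sigma_2=1$ and $\gamma$ close enough to $\gamma_{\max}$ reaches the steering limit. On the other hand, solutions of our closed loop that start in a compact set remain in a compact set, so they use uniformly bounded torque. We have not estimated this bound. The gains in the proof are large and the transfer takes many laps, so the construction settles existence and is not a tuned design.

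\section{Conclusion}\label{sec:concl}

The closed paths that the torque-steered single track model can follow globally under smooth static feedback were characterized, assuming a limited steering angle and unrestricted torque. If the path lies strictly within the steering limit and the state does not repeat during a lap, a controller exists exactly when the turning number is $\pm1$. The corresponding statement was shown to fail for the kinematic model.

Three challenges remain. The first is the intermediate model whose input is the steering rate. There the family of paths crosses itself along curves instead of at isolated points, and the arithmetic argument does not apply. The second is to find controllers that keep the global guarantee with moderate gains and comfortable transients. The third is to determine what survives when tire slip and feedback delay are included.

\appendix

\section{Construction of the Family of Paths}\label{app}

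Here we prove Lemma~\ref{lem:family}. Fix $u_1$ with $\max|\kappa|<u_1<1$.

\emph{The family near $\Gamma$.} For small $|q|$, let $\Gamma_q=\Gamma+q\,h(s)\,\mathbf n$ with $h>0$. Then $S$ is an immersion near $q=0$. By (C2), the tangent vectors of the curve $S(\cdot,0)$ at a self-intersection are not parallel. Hence there are finitely many self-intersections.

At one of them, write two branches as families of graphs $y=y_i(x,q)$, $i=1,2$, over their common tangent line. Put $H_i=\partial_qy_i$. In the coordinates $(x,y,y_x,y_{xx})$ of $E_4$, the tangent plane of branch $i$ is spanned by
\[
(1,\ y_x,\ y_{xx},\ \partial_x^3y_i),\qquad (0,\ H_i,\ \partial_xH_i,\ \partial_x^2H_i).
\]
The third derivatives differ by (C2). So the branches are transverse if the two vectors $(H_i,\partial_xH_i)$ are independent. We choose $h$ so that the arclength derivative of $\log h$ takes distinct values at the finitely many points involved, which ensures this. Transverse intersections are isolated, so for small $|q|$ there are no further self-intersections.

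\emph{Continuation to the circles.} By the Whitney--Graustein theorem \cite{Whitney}, a regular closed curve of turning number $1$ is regularly homotopic to a counterclockwise circle. Continue the family by a dilation, and then carry out such a homotopy at a scale so large that $|\kappa|<u_1$ throughout. Finally, shrink the uniformly parameterized circle concentrically until its curvature lies in $(u_1,1)$. These pieces can be joined smoothly by reparameterizing $q$.

Fix a value $s_*$. Add to the family a translation whose $q$-derivative is a nonnegative multiple of $\mathbf n(s_*,q)$. Take this multiple to be zero near $\Gamma$ and for the circles of curvature close to or above $u_1$, and large enough elsewhere. Then $h(s_*,q)>0$ for all $q$, and no curvature has changed. Place the origin at the center of the final circles.

\emph{General position.} The two end portions just described have disjoint images under $S$, since their curvatures differ. Keep them fixed, and perturb the rest of the family slightly using the multijet transversality theorem \cite{GG}. Failure of $S$ to be an immersion means $h=\partial_sh=\partial_s^2h=0$, which imposes three conditions on two parameters. For coincidences that involve a perturbed point, the counts are as follows.
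\begin{itemize}
\item[$\bullet$] A double point imposes four conditions on four parameters.
\item[$\bullet$] A double point with one preimage on $q=0$ imposes four conditions on three parameters.
\item[$\bullet$] A triple point imposes eight conditions on six parameters.
\end{itemize}
So, generically, $S$ is an immersion whose additional self-intersections are finitely many transverse double points, with no preimage on $q=0$. Equality of the labels $q$ of two of their preimages is one more condition, so these labels are generically distinct.

Shorten the negative part of the parameter interval so that it contains none of these preimages. Choose an arc $I$ near $s_*$ on which $h>0$ for all $q$ and which avoids the $s$-coordinates of $\mathcal X$. Finally, reparameterize $q$ increasingly onto $[-5,6]$, keeping $q=0$ fixed. Do this so that $h>0$ for $q\le1$, the nonzero labels of $\mathcal X$ lie in $(2,3)$, and $\Gamma_4$ is the circle of curvature $u_1$. This gives (a)--(d). \qed

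\begin{thebibliography}{99}

\bibitem{Asimov} Asimov, D.: Round handles and non-singular Morse--Smale flows. Ann. of Math. \textbf{102}, 41--54 (1975)

\bibitem{Bhat} Bhat, S.P., Bernstein, D.S.: A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. Systems Control Lett. \textbf{39}, 63--70 (2000)

\bibitem{Burridge} Burridge, R.R., Rizzi, A.A., Koditschek, D.E.: Sequential composition of dynamically dexterous robot behaviors. Int. J. Robot. Res. \textbf{18}, 534--555 (1999)

\bibitem{CGM} Chmutov, S., Goryunov, V., Murakami, H.: Regular Legendrian knots and the HOMFLY polynomial of immersed plane curves. Math. Ann. \textbf{317}, 389--413 (2000)

\bibitem{CoronPraly} Coron, J.-M., Praly, L.: Adding an integrator for the stabilization problem. Systems Control Lett. \textbf{17}, 89--104 (1991)

\bibitem{Dubins} Dubins, L.E.: On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. Amer. J. Math. \textbf{79}, 497--516 (1957)

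\bibitem{EM08} El-Hawwary, M.I., Maggiore, M.: Global path following for the unicycle and other results. In: Proceedings of the American Control Conference (2008)

\bibitem{EM11} El-Hawwary, M.I., Maggiore, M.: Case studies on passivity-based stabilization of closed sets. Int. J. Control \textbf{84}, 336--350 (2011)

\bibitem{GG} Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer (1973)

\bibitem{Kapitanyuk} Kapitanyuk, Y.A., Proskurnikov, A.V., Cao, M.: A guiding vector-field algorithm for path-following control of nonholonomic mobile robots. IEEE Trans. Control Syst. Technol. \textbf{26}, 1372--1385 (2018)

\bibitem{Kvalheim} Kvalheim, M.D.: Obstructions to asymptotic stabilization. arXiv:2205.07840 (2022)

\bibitem{Qin} Qin, W.B., Zhang, Y., Tak\'acs, D., St\'ep\'an, G., Orosz, G.: Nonholonomic dynamics and control of road vehicles: moving toward automation. arXiv:2108.02230 (2021)

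\bibitem{Samson} Samson, C.: Control of chained systems: application to path following and time-varying point-stabilization of mobile robots. IEEE Trans. Automat. Control \textbf{40}, 64--77 (1995)

\bibitem{Segel} Segel, L.: Theoretical prediction and experimental substantiation of the response of the automobile to steering control. Proc. Inst. Mech. Eng., Automobile Division \textbf{10}, 310--330 (1956)

\bibitem{Wang} Wang, N., Akhtar, A., Sanfelice, R.G.: A safe hybrid control framework for car-like robot with guaranteed global path-invariance using a control barrier function. arXiv:2502.07136 (2025)

\bibitem{Whitney} Whitney, H.: On regular closed curves in the plane. Compositio Math. \textbf{4}, 276--284 (1937)

\bibitem{Wilson} Wilson, F.W.: The structure of the level surfaces of a Lyapunov function. J. Differential Equations \textbf{3}, 323--329 (1967)

\end{thebibliography}

\end{document}
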